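\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\Large\bf Doubly robust regression for recurrent and terminal events with many dynamic regressors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\sc Abstract}
\medskip

Cortese and Scheike recently reduced the variance of the Ghosh--Lin estimator by a censoring augmentation based on $K$ dynamic regressors. Their result requires a correct, possibly stratified, Kaplan--Meier censoring model and a fixed $K$. We relax both requirements by changing the weights in the Ghosh--Lin equation. The weight of each censored subject is redistributed so that the regressors stay exactly balanced and, when the censoring hazard is linear in the regressors, the redistribution has no drift. The resulting estimator is asymptotically normal if censoring follows an additive hazards model in the regressors, which may include the event history. Under boundedness conditions it is also asymptotically normal when that model fails but future event counts are linearly predictable. Under independent censoring it attains the whole variance reduction of Cortese and Scheike, and for sub-Gaussian regressors it does so whenever $K=o(n)$, without sparsity or a correct prediction model. This range is sharp: when $K$ is proportional to $n$, there are designs in which no regular estimator attains that variance. In contrast, the original augmentation term can have a bias of order $K$.

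\section{Introduction}

When recurrent events are stopped by death, the mean number of events is a natural summary of the burden of disease. The usual regression model for this mean is that of Ghosh and Lin (2002), fitted by inverse probability of censoring weighting (IPCW). Building on Robins and Rotnitzky (1992), Bang and Tsiatis (2000) and Cortese and Scheike (2022), Cortese and Scheike (2026) identified the best censoring augmentation of the Ghosh--Lin equation. They approximated it by a time-varying linear regression on $K$ functions of the history, and showed that this lowers the variance of the estimating function by an explicit amount $V(\gamma)$.

That result is for fixed $K$ and for censoring that is independent of the outcomes, possibly within strata. In their simulations the augmentation removed much, but not all, of the bias caused by a wrong censoring model, and they asked for conditions under which augmentation removes it fully. They also saw poorer performance with their largest set of regressors.

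Several lines of work bear on these two issues. Satten et al.\ (2001) and Ryalen et al.\ (2019) derive censoring weights from the additive model of Aalen (1989), in fixed dimension. Calibrated censoring weights are studied by Yiu and Su (2018) and by Xu et al.\ (2026), who use regularization in high dimensions. Mao (2026) represents the Aalen--Johansen estimator as an augmented IPCW estimator. Baer et al.\ (2023) and Rytgaard and van der Laan (2024) give robust estimators of marginal event counts based on estimated nuisance functions. For baseline adjustment in randomized trials, the bias due to many regressors is treated by Lei and Ding (2021) and Lu et al.\ (2023); see also arXiv:2612.09270 for survival outcomes. Celentano and Wainwright (2023) and Chen et al.\ (2024) consider a single missing outcome with proportionally many Gaussian covariates.

The present paper gives one system of weights that deals with both issues. Its bias in a sample of any size is an integrated product of two least squares residuals, one for the censoring hazard and one for the prediction (Theorem~\ref{t1}). The main result, Theorem~\ref{t2}, gives the influence function of the regression estimator when either working model holds and $K$ may grow. The influence function of Cortese and Scheike is the special case of independent censoring, and it is now attained for $K=o(n)$. Theorem~\ref{t3} shows that this range cannot be enlarged.

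The construction borrows three ideas. Redistribution of the mass of censored subjects is due to Efron (1967). Inverting the entrywise square of a residual matrix goes back to Hartley et al.\ (1969) and Rao (1970), and Chao et al.\ (2023) use it to prescribe the diagonal of a quadratic form. A martingale that preserves balancing equations underlies the cube method of Deville and Till\'e (2004).

\section{Notation and regression models}

Let $N^*(t)=N^*(t\wedge D)$ count the recurrent events in $(0,t]$, $t\le\tau$, where $D$ is the time of the terminal event, and let $X$ be a $p$-vector of baseline covariates. The Ghosh--Lin model is
\begin{equation}\label{gl}
E\{N^*(t)\mid X\}=\mu_0(t)\exp(\beta_0^TX).
\end{equation}
We define the target without assuming \eqref{gl}. Put $s_k(\beta)=E(X^{\otimes k}e^{\beta^TX})$. For a weight function $g\ge0$, let $\beta_0$ solve
$E[\{X-s_1(\beta)/s_0(\beta)\}\int_0^\tau g\,dN^*]=0$. With $s_k=s_k(\beta_0)$, set
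\begin{gather*}
\bar x=s_1/s_0,\qquad \mu_0(t)=EN^*(t)/s_0,\qquad b(t)=E\{(X-\bar x)N^*(t)\},\\
A=(s_2/s_0-\bar x^{\otimes2})\,E\int_0^\tau g\,dN^* .
\end{gather*}
Under \eqref{gl}, $\beta_0$ and $\mu_0$ are the model parameters and $b\equiv0$.

The uncensored history of a subject, including any auxiliary variables, is a filtration $\cH(t)$ satisfying the usual conditions. Given $\cH(\tau)$, the censoring time $C$ has hazard $\lambda(t)$, where $\lambda$ is $\cH$-predictable and bounded by a fixed constant. Censoring may thus depend on the entire past. We call it \emph{independent} if $\lambda$ is nonrandom, and then write $G(t)=\exp(-\int_0^t\lambda)$. Let
\[
Y(t)=I(D\wedge C\ge t),\quad N^C(t)=I(C\le t\wedge D),\quad M^C(t)=N^C(t)-\int_0^tY\lambda\,ds ,
\]
and $N(t)=N^*(t\wedge C)$. We observe $n$ independent and identically distributed subjects up to $D\wedge C\wedge\tau$. Integrals without limits are over $(0,\tau]$, and $f_-$ denotes the left limit of $f$.

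\subsection{Regressors and working models}

Let $e(t)$ be a predictable $K$-vector of regressors with finite fourth moments and first component one, observed while the subject is at risk. The regressors, the auxiliary variables and $\lambda$ may depend on $n$. Let $\cS_t\subset L^2$ be the span of the components of $Y(t)e(t)$, let $\Pi_t$ be the orthogonal projection on $\cS_t$, and write
\[
\cR_tf=Y(t)f-\Pi_tf,\qquad \rho(t)=\cR_t\lambda(t).
\]
Our estimator has two versions, indexed by $\iota\in\{0,1\}$. We consider two working models, each required for almost every $t$.

\medskip\noindent
\textbf{(AH) Additive censoring hazard:} $\rho(t)=0$.

\medskip\noindent
\textbf{(LP) Linear prediction:} for all $s\in[t,\tau]$, the components of
\[
Y(t)\,(1,X^T)\,E\{N^*(s)-N^*(t)\mid\cH(t)\}
\]
belong to $\cS_t$. If $\iota=1$, we also require that $X$ takes finitely many values and that $Y(t)I(X=x)\in\cS_t$ for each of them.

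\medskip
Independent censoring satisfies (AH) for every choice of regressors. Model (LP) places no restriction on censoring. It holds, for instance, if $X$ takes finitely many values, the events and death are transitions of a finite-state process that is Markov with respect to $\cH$ given $X$, and $e(t)$ spans the indicators of the pairs ($X$, current state).

\section{IPCW estimation with redistributed weights}

Let $P(t)$ be the $n\times n$ hat matrix of the design with rows $Y_i(t)e_i(t)^T$. If some diagonal element exceeds $1/4$, we set $P(t)=0$ instead; we call this the \emph{default rule}. Put $R(t)=\diag\{Y(t)\}-P(t)$, and let $\circ$ be the entrywise product. The vector of weights starts at $W(0)=(1,\dots,1)^T$ and changes at censoring times according to
\begin{equation}\label{W}
dW(t)=-L(t)\,dN^C(t),\qquad L=R\,\diag(v)\,R,\qquad (R\circ R)\,v=Y\circ W_- .
\end{equation}
Here $N^C$ and $Y$ are vectors over subjects, and $v_i=0$ outside the risk set. The last equation has a unique solution by Lemma~\ref{l1}.

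The choice of $v$ gives $L_{ii}=Y_iW_i(t-)$. A subject's weight therefore drops to zero at censoring and stays there, while a subject who dies keeps the current weight. The columns of $L$ are orthogonal to the regressors unless the default rule applies, so a redistribution leaves their weighted totals unchanged. By symmetry the rows are orthogonal to them too, so under (AH) the weights have no drift. For $e\equiv1$, and as long as four subjects are at risk, \eqref{W} gives the inverse Kaplan--Meier weights.

Let $\hat g$ estimate $g$. Our estimator $\tilde\beta$ solves
\begin{equation}\label{U}
U(\beta)=\sum_{i=1}^n\int\hat g(t)W_i(t-)\Big\{X_i-\frac{S_1(\beta,t)}{S_0(\beta,t)}\Big\}dN_i(t)=0,
\end{equation}
where
\[
S_k(\beta,t)=n^{-1}\sum_i\{1-\iota+\iota W_i(t-)\}X_i^{\otimes k}e^{\beta^TX_i}.
\]
With $\iota=1$ and $\hat g$ equal to the Kaplan--Meier estimator $\hat G$ for censoring, this is the Ghosh--Lin equation with new weights. With $\iota=0$ the baseline covariates are averaged without weights.

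Let $B$ be an $\cH$-adapted c\`adl\`ag process with $B(0)=0$ and square-integrable total variation. Define
\begin{equation}\label{defs}
H(t)=B(\tau)-B(t),\quad \cM(t)=E\{B(\tau)\mid\cH(t)\},\quad m(t)=\cM(t-)-B(t-).
\end{equation}
For almost every $t$, $m(t)$ is the prediction $E\{H(t)\mid\cH(t)\}$. The weighted estimator of $EB(\tau)$ is $\hat B=n^{-1}\sum_i\int W_i(t-)\,dB_i(t)$.

\begin{thm}\label{t1}
For every $n$, every $K$ and every censoring hazard as above,
\[
E\hat B-EB(\tau)=-\frac1n\,E\int\sum_{i=1}^n v_i\,(Rm)_i\,(R\lambda)_i\,dt .
\]
If $\cR_t\lambda(t)=0$ or $\cR_tm(t)=0$, the integrand at $t$ is zero unless the default rule applies.
\end{thm}

The proof is in Appendix A. When either model holds, fitting $K$ coefficients at each censoring time thus causes no bias. Bias comes only from the default rule, much as the Kaplan--Meier estimator is biased only by empty risk sets.

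\section{Efficiency and double robustness}

Let $z(t)$ be a vector whose components form an orthonormal basis of $\cS_t$. For numbers $0<h_n\le1/4$, define
\begin{gather*}
\Omega_n(t)=\Big\{n^{-1}\sum_i z_i(t)^{\otimes2}\succeq I/2,\quad \max_i|z_i(t)|^2\le nh_n/2\Big\},\\
\pi_n(t)=\Pr\{\Omega_n(t)^c\},\qquad
\kappa_n(t)=\sup\{(Ef^4)^{1/2}: f\in\cS_t,\ Ef^2=1\}.
\end{gather*}
On $\Omega_n(t)$ all leverages are at most $h_n$. Put
\[
\bar\pi_n=\int\pi_n\,dt,\qquad\bar\kappa_n=\int\kappa_n\,dt,\qquad\delta_n=(h_n+\bar\pi_n^{1/2})\,\bar\kappa_n .
\]
We use the following conditions.

\begin{itemize}
\item[(C1)] The law of $(X,N^*,D)$ is fixed. All exponential moments of $X$ exist, $EN^*(\tau)^6<\infty$ and $\Pr(D>\tau)>0$. The functions $\mu_0$ and $g$ are continuous, $A$ is nonsingular, and $\beta_0$ is interior to a compact convex set $\mathcal B$. The process $n^{1/2}(\hat g-g)$ converges weakly, in the supremum norm, to a continuous process.
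\item[(C2)] $\bar\pi_n=o(n^{-1/2})$.
\item[(C3)] $\bar\kappa_n=O(1)$ and, for a constant $c$ and all $t$,
\begin{gather}
(1+|X|^2)\,E[\{N^*(\tau)-N^*(t)\}^2\mid\cH(t)]\le c,\label{c3a}\\
|\rho(t)|\le c,\qquad\int\Pr\{\max_i|(R\lambda)_i(t)|>c\}\,dt=o(n^{-1/2}).\label{c3b}
\end{gather}
\end{itemize}
In (C1) one may take $\hat g=g$. If the law of $(Y,N^C)$ is fixed, one may also take $\hat g=\hat G$, with $g$ its limit, whether or not censoring is independent. Condition (C3) is not needed under (AH). Inequality \eqref{c3a} holds if $X$ and the event intensity are bounded.

The population counterpart of $W_i$ is the solution of
\begin{equation}\label{w}
dw(t)=-w(t-)\,dM^C(t)-\cR_t\{w(t-)\rho(t)\}\,dt,\qquad w(0)=1 .
\end{equation}
Under (AH) this is the true inverse probability weight $\{1-N^C(t)\}\exp(\int_0^tY\lambda)$. In the rest of the main text, $H$, $\cM$ and $m$ are given by \eqref{defs} with
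\begin{equation}\label{B}
B(t)=(X-\bar x)\int_0^tg\,\{dN^*-\iota\,e^{\beta_0^TX}d\mu_0\}.
\end{equation}
Let $\phi^F=(X-\bar x)\int g\,\{dN^*-e^{\beta_0^TX}d\mu_0\}$ be the full-data score, and put
\begin{equation}\label{phi}
\phi=\phi^F+\int(w_--1)\,d\cM-\int\cR_t\{w(t-)\cR_tm(t)\}\,dM^C(t).
\end{equation}

\begin{thm}\label{t2}
Assume (C1) and (C2). Assume also either (AH), or (LP) and (C3).
\begin{itemize}
\item[(a)] If $\delta_n=O(1)$, then with probability tending to one \eqref{U} has exactly one root $\tilde\beta$ in $\mathcal B$, and $\tilde\beta-\beta_0=O_p(n^{-1/2})$.
\item[(b)] If $\delta_n\to0$, then
\begin{equation}\label{exp}
n^{1/2}(\tilde\beta-\beta_0)=A^{-1}\Big\{n^{-1/2}\sum_{i=1}^n\phi_i+\int n^{1/2}(\hat g-g)\,db\Big\}+o_p(1).
\end{equation}
The last integral vanishes if \eqref{gl} holds or $\hat g=g$. In that case, if $\bar\kappa_n=O(1)$ and $\Var\phi\to\Sigma$, the limit law is $N(0,A^{-1}\Sigma A^{-1})$.
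\end{itemize}
\end{thm}

To compare with earlier estimators, let $\bar e(t)=E\{e(t)\mid Y(t)=1\}$, and let $\gamma(t)$ be a population least squares coefficient of $H(t)$ on $e(t)-\bar e(t)$ among subjects at risk.

\begin{cor}\label{cor}
Assume (C1), (C2), (AH) and $\delta_n\to0$. Then
\begin{equation}\label{phiA}
\phi=\phi^F-\int\cR_t\{w(t-)\cR_tH(t)\}\,dM^C(t).
\end{equation}
\begin{itemize}
\item[(a)] Let censoring be independent, $\iota=1$ and $g=G$. Then $\phi$ is the influence function $\phi^L$ of Cortese and Scheike (2026). With $\phi^{GL}$ the Ghosh--Lin influence function,
\[
\Var\phi=\Var\phi^{GL}-V(\gamma),\qquad
V(\gamma)=E\int\big[\gamma^T(e-\bar e)\big]^{\otimes2}\,\frac{Y\lambda}{G^2}\,dt .
\]
\item[(b)] If $\int E|\cR_tm(t)|^2dt\to0$, and in particular under (LP), then for either $\iota$ one may replace $\phi$ in \eqref{exp} by the optimally augmented score
\[
\phi^F-\int\big[H(t)-E\{H(t)\mid\cH(t)\}\big]\,w(t-)\,dM^C(t).
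\]
\end{itemize}
\end{cor}

Both results are proved in Appendix B, where we also check that the reduction in (a) persists when \eqref{gl} fails and $\hat g=\hat G$.

\medskip\noindent
\textbf{Remark:} Confidence intervals do not require knowing which working model holds. Split the sample into a fixed number $k\ge2$ of equal groups, and suppose that the conditions for the normal limit in Theorem~\ref{t2} also hold at sample size $n/k$, with $\Sigma$ nonsingular. The $k$ estimates are independent and have the same normal limit. The Student interval with $k-1$ degrees of freedom, computed from them for one coefficient, therefore has the nominal asymptotic coverage (cf.\ Ibragimov and M\"uller, 2010). By \eqref{exp}, their average is $\tilde\beta+o_p(n^{-1/2})$.

\subsection{Designs that satisfy the conditions}

Call a random vector $Z$ sub-Gaussian if $E\exp\{(u^TZ)^2/c\}\le2$ for all unit vectors $u$, with $c$ not depending on $n$ or $t$.

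\begin{prop}\label{p1}
(a) Suppose that the law of the data and the regressors are fixed, and that $\int\{E|z(t)|^4\}^{1/2}dt<\infty$. Then (C2) holds with $\bar\kappa_n=O(1)$ and $\delta_n\to0$. If $z$ is bounded, \eqref{c3b} holds for every bounded censoring hazard.

(b) Suppose that the eigenvalues of $E\{Y(t)e(t)^{\otimes2}\}$ are uniformly bounded away from zero, and that $Y(t)e(t)$ consists of a sub-Gaussian vector and a fixed number of further components with bounded fourth moments. Then $\bar\kappa_n=O(1)$, and there is $c_0>0$ such that, for $K\le c_0n$, (C2) holds with $\delta_n=O(K/n+n^{-1/5})$. If moreover the whole vector is sub-Gaussian, $\rho$ is bounded and $K\log n=O(n)$, then \eqref{c3b} holds.
\end{prop}

The proof is in Appendix C. Part (a) allows $E|z(t)|^4$ to grow like $1/t$ at the origin, as it typically does when $N(t-)$ is a regressor. For the designs in (b), under (AH), $\tilde\beta$ is root-$n$ consistent up to $K=c_0n$, and \eqref{exp} holds for all $K=o(n)$.

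\section{The setting with many regressors}

In this section censoring is independent, $g=G$ and $\iota=1$. We first show why the original augmentation does not extend to large $K$. Let $P^c(t)$ be the hat matrix of the regressors centred in the risk set, without a default rule. When the coefficient estimate of Cortese and Scheike (2026, Section 4.2) is computed with the true $G$, $\beta_0$ and $\mu_0$, their augmentation term is
\[
T_n=\sum_{i,j}\int P^c_{ji}(t)\Big\{\int_{(t,\tau]}w_i(s-)\,dB_i(s)\Big\}dN_j^C(t).
\]

\begin{prop}\label{p2}
We have $ET_n=-E\int\sum_iP^c_{ii}H_i\,\lambda\,G^{-1}dt$. There is a design satisfying \eqref{gl} and the conditions of Proposition~\ref{p1}(b) in which $ET_n/K$ has a nonzero limit whenever $K\to\infty$ and $K=o(n)$.
\end{prop}

The mean of that estimating function is therefore not negligible on the scale $n^{1/2}$ once $K$ is of order $n^{1/2}$.

Next we show that no regular estimator can go beyond $K=o(n)$. Let $\tau=2$, with no deaths. Let $X$ be Bernoulli$(1/2)$ and, independently, $Z\sim N(0,I_k)$ with $k=K-2\ge1$. Take $e=(1,X,XZ^T)^T$. The censoring hazard is $\log2$ on $[0,1]$ and zero afterwards. A subject has $Q\in\{0,1\}$ events, at an independent uniform time in $(1,2]$, where
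\[
\Pr(Q=1\mid X,Z)=\tfrac12+f,\qquad f=\Phi(\alpha Xu^TZ)-\tfrac12 .
\]
Here $\Phi$ is the standard normal distribution function, $\alpha>0$ is fixed and $u\in\{\pm k^{-1/2}\}^k$ is unknown. Model \eqref{gl} holds with $\beta_0=0$, and Proposition~\ref{p1}(b) applies. The variance $\sigma_L^2=A^{-2}\{\Var\phi^{GL}-V(\gamma)\}$ depends only on $\alpha$.

For real $\nu$ and large $n$, let $\mathbb P_{n,u,\nu}$ be the law of the sample after the full-data density of each subject is multiplied by
\[
1+4\nu n^{-1/2}(2X-1)\{f+2(Q-\tfrac12-f)\}.
\]
This law also satisfies \eqref{gl}, with a coefficient that we denote by $\beta_{n,\nu}$. We say that an estimator $\check\beta$ \emph{attains $\sigma^2$ regularly} if $n^{1/2}(\check\beta-\beta_{n,\nu})$ converges in law to $N(0,\sigma^2)$ under $\mathbb P_{n,u_n,\nu}$, for every $\nu$ and every sequence $u_n$.

\begin{thm}\label{t3}
If $K=o(n)$, then $\tilde\beta$ attains $\sigma_L^2$ regularly. If $\liminf K/n>0$, then for all sufficiently small $\alpha$ no estimator attains any $\sigma^2\le\sigma_L^2$ regularly.
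\end{thm}

Proposition~\ref{p2} and Theorem~\ref{t3} are proved in Appendix D.

\section{Discussion}

With the weights \eqref{W}, one set of dynamic regressors serves both as a censoring model and as a prediction model. Either model is enough for valid inference under the stated conditions, which answers the question about bias correction for this modified procedure. Under independent censoring the version $\iota=1$ loses nothing to first order, and it tolerates the largest possible order of $K$.

The results have limits. Optimality in Corollary~\ref{cor}(b) is among augmentations of the given full-data score; other scores can bring further gains (see Huang and Huang, 2023, for the rate model). When censoring is dependent and only one working model holds, we claim no variance ordering. For continuous $X$, protection through (LP) requires $\iota=0$, whereas Corollary~\ref{cor}(a) concerns $\iota=1$. Condition (C3) typically excludes gamma frailty models, which are covered by Theorem~\ref{t1} and, under (AH), by Theorem~\ref{t2}. Finally, the weights can be negative and are all updated at each censoring time, so a direct implementation takes at least quadratic time. We have not studied the estimator by simulation.

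\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aalen, O.O. (1989). A linear regression model for the analysis of life times. \emph{Statist. Med.} 8, 907--925.

Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

arXiv:2612.09270 (2026). Bias-reduced covariate adjustment for survival outcomes in randomized controlled trials with leave-one-out.

Baer, B.R., Bui, T., Mork, D., Strawderman, R.L. and Ertefaie, A. (2023). Causal inference for the expected number of recurrent events in the presence of a terminal event. arXiv:2306.16571.

Bang, H. and Tsiatis, A.A. (2000). Estimating medical costs with censored data. \emph{Biometrika} 87, 329--343.

Celentano, M. and Wainwright, M.J. (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv:2309.01362.

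Chao, J.C., Swanson, N.R. and Woutersen, T. (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. \emph{J. Econometrics} 235, 1747--1769.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Cortese, G. and Scheike, T.H. (2022). Efficient estimation of the marginal mean of recurrent events. \emph{J. Roy. Statist. Soc. C} 71, 1787--1821.

Cortese, G. and Scheike, T.H. (2026). Efficient estimation of regression models for recurrent events in presence of terminal events. arXiv:2611.06431.

Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika} 91, 893--912.

Efron, B. (1967). The two sample problem with censored data. \emph{Proc. Fifth Berkeley Symp.} 4, 831--853.

Ghosh, D. and Lin, D.Y. (2002). Marginal regression models for recurrent and terminal events. \emph{Statist. Sinica} 12, 663--688.

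Hartley, H.O., Rao, J.N.K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. \emph{J. Amer. Statist. Assoc.} 64, 841--851.

Huang, M.-Y. and Huang, C.-Y. (2023). Improved semiparametric estimation of the proportional rate model with recurrent event data. \emph{Biometrics} 79, 1686--1700.

Ibragimov, R. and M\"uller, U.K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.

Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

Mao, L. (2026). Aalen--Johansen as an augmented IPCW estimator. arXiv:2611.32026.

Oliveira, R.I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 1175--1194.

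Rao, C.R. (1970). Estimation of heteroscedastic variances in linear models. \emph{J. Amer. Statist. Assoc.} 65, 161--172.

Robins, J.M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues}. Birkh\"auser.

Ryalen, P.C., Stensrud, M.J. and R\o ysland, K. (2019). The additive hazard estimator is consistent for continuous-time marginal structural models. \emph{Lifetime Data Anal.} 25, 611--638.

Rytgaard, H.C.W. and van der Laan, M.J. (2024). Nonparametric efficient causal estimation of the intervention-specific expected number of recurrent events with continuous-time targeted maximum likelihood and highly adaptive lasso estimation. arXiv:2404.01736.

Satten, G.A., Datta, S. and Robins, J.M. (2001). Estimating the marginal survival function in the presence of time dependent covariates. \emph{Statist. Probab. Lett.} 54, 397--403.

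van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Xu, W., Zhang, Y., Gerhard, T. and Tan, Z. (2026). Re-examining and calibrating weighted survival analysis for causal inference. arXiv:2605.15702.

Yiu, S. and Su, L. (2018). Joint calibrated estimation of inverse probability of treatment and censoring weights for marginal structural models. arXiv:1806.05144.
\par}

\section*{Appendix}

For $a\in\mathbb R^n$ write $\|a\|_q=(n^{-1}\sum_i|a_i|^q)^{1/q}$ and $\|a\|_\infty=\max_i|a_i|$. Population norms are written $\|\cdot\|_{L^q}$. A function of one subject's data is identified with the vector of its $n$ values. The sign $\lesssim$ hides constants that do not depend on $n$, $K$ or $t$. Except in $N^*$, a star denotes a componentwise running supremum, so that $W_i^*(t)=\sup_{s\le t}|W_i(s)|$ and $W^*=W^*(\tau)$.

We use Lenglart's inequality (Andersen et al., 1993) in the following form. A locally square-integrable martingale starting at zero is uniformly $O_p(1)$, or $o_p(1)$, if its predictable variation is. The same holds for an increasing process and its compensator.

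\subsection*{Appendix A: Proof of the bias identity}

\begin{lemma}\label{l1}
Let $h=\max_iP_{ii}\le1/4$ and $\ell_i=(\sum_{j\ne i}L_{ij}^2)^{1/2}$. The vector $v$ in \eqref{W} is uniquely defined, and for $2\le q\le\infty$,
\[
\|v\|_q\le4\|W_-\|_q,\quad\|v-Y\circ W_-\|_q\le12h\|W_-\|_q,\quad\|\ell\|_q\le8h^{1/2}\|W_-\|_q .
\]
\end{lemma}

\begin{proof}
Restrict all matrices to the risk set. The symmetric nonnegative matrix $P\circ P$ has row sums $P_{ii}$, so its operator norm is at most $h$ for every $\|\cdot\|_q$, $q\ge1$. Hence $R\circ R=I-2\diag(P_{ii})+P\circ P$ is within $3h\le3/4$ of $I$. This gives invertibility and the first two bounds.

If $1_i$ is the $i$th unit vector, then $L1_i=v_iR1_i-R\diag(v)P1_i$. Therefore
$\ell_i\le h^{1/2}|v_i|+(\sum_kP_{ik}^2v_k^2)^{1/2}$. The bound on $P\circ P$ with exponent $q/2$ now gives $\|\ell\|_q\le2h^{1/2}\|v\|_q$.
\end{proof}

Since $|L_{ij}|\le\|v\|_\infty$ and there are at most $n$ jumps, $|W_i|\le5^n$. This settles integrability for each fixed $n$.

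Let $\mathcal F_t$ be generated by all the $\cH_i(t)$ and by $N^C$ up to $t$. Let $\mathcal G_t$ contain in addition all the $\cH_i(\tau)$. The $M_i^C$ are orthogonal martingales for $\mathcal G$, and hence for $\mathcal F$. We can represent $C_i$ as the time at which $\int_0^t\lambda_i$ reaches an independent unit exponential variable. Thus every $\cH_i$-martingale is an $\mathcal F$-martingale, and the $\cM_i$ are orthogonal by independence. Given the full data, the $C_i$ are independent and have no atoms in $[0,\tau]$. So, almost surely, $W$ has no jump in common with any $\cM_i$ or $B_i$.

\begin{proof}[Proof of Theorem~\ref{t1}]
Integrate $W^T(\cM-B)$ by parts. It vanishes at $\tau$, and $L$ is zero outside the risk set, so
\begin{equation}\label{key}
n\hat B=\sum_i\cM_i(0)+\int W_-^Td\cM-\int m^TL\,dM^C-\int m^TL\lambda\,dt .
\end{equation}
The two stochastic integrals have predictable integrands and mean zero, and $m^TL\lambda=\sum_iv_i(Rm)_i(R\lambda)_i$. If $\cR_tf=0$, then $Y\circ f$ lies in the column space of the design, so $Rf=0$ unless the default rule applies.
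\end{proof}

\subsection*{Appendix B: Proof of the asymptotic expansion}

We compare first the sample and population projections, then $W$ and $w$, and then the two sides of \eqref{exp}. Let $J(t)$ be the indicator of $\Omega_n(t)^c$. By (C2), $\int J\,dt=o_p(n^{-1/2})$. The default rule applies only when $J=1$, and it gives $L=\diag(Y\circ W_-)$.

Put $\epsilon_n(t)=h_n+\min\{1,\kappa_n(t)\pi_n(t)^{1/2}\}$. From $\min(1,x)\le x^{2/3}$ and H\"older's inequality,
\begin{equation}\label{eps}
\int\epsilon_n\,dt\le\delta_n+\delta_n^{2/3}.
\end{equation}
The definition of $\kappa_n$ gives
\begin{equation}\label{L4}
\|\Pi_tf\|_{L^4}\le\kappa_n(t)^{1/2}\|f\|_{L^2}.
\end{equation}
We shall twice use the identity
\begin{equation}\label{dec}
\begin{split}
Lf-\cR(w_-\cR f)={}&R\{(v-Y\circ w_-)\circ Rf\}+R\{w_-\circ(Rf-\cR f)\}\\
&+(R-\cR)(w_-\cR f).
\end{split}
\end{equation}

\begin{lemma}\label{l2}
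For fixed $t$ and any function $f$ of one subject's full data and censoring time,
\[
E\{(1-J)\|Rf-\cR f\|_2^2\}\le2\epsilon_n(t)Ef^2,\qquad
E\{(1-J)\|Rf\|_4^4\}\lesssim\kappa_n(t)^2Ef^4 .
\]
\end{lemma}

\begin{proof}
Let $r=\cR f$ and $\chi=I(|z|^2\le nh_n/2)$. On $\Omega_n(t)$ we have $Rf-r=-Pr$ and $\|Pr\|_2^2\le2|n^{-1}\sum_iz_ir_i\chi_i|^2$. Since $E(zr)=0$, the mean of this bound is at most
\[
h_nEr^2+2|E\{zr(1-\chi)\}|^2 .
\]
For a unit vector $u$, $E\{(u^Tz)^2(1-\chi)\}\le\min(1,\kappa_n\pi_n^{1/2})$. The Cauchy--Schwarz inequality gives the first claim.

Let $\hat\gamma_{-i}$ be the least squares coefficient of $f$ on $z$ without subject $i$. On $\Omega_n(t)$,
\begin{equation}\label{loo}
(Rf)_i=(1-P_{ii})(Y_if_i-z_i^T\hat\gamma_{-i}).
\end{equation}
Also, $\Omega_n(t)$ is contained in $\Omega_{-i}=\{\sum_{j\ne i}z_j^{\otimes2}\succeq nI/4\}$, on which $|\hat\gamma_{-i}|^2\le4n^{-1}\sum_{j\ne i}f_j^2$. As $z_i$ is independent of the other subjects,
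$E\{1_{\Omega_{-i}}(z_i^T\hat\gamma_{-i})^4\}\le16\kappa_n^2Ef^4$.
\end{proof}

\begin{lemma}\label{l3}
Assume (C2) and put $\Delta=W-w$.

(a) Under (AH), $w$ is bounded and $E\|\Delta^*\|_4^4\lesssim h_n^2+\bar\pi_n$.

(b) Under (C3), \eqref{w} has a unique solution with $w^*\in L^2$, and $\|w^*\|_{L^4}\lesssim1$. There are stopping times $\sigma_n\le\tau$ with $\Pr(\sigma_n<\tau)\to0$ such that $E\|\Delta^*(\sigma_n)\|_2^2$ is bounded, and tends to zero if $\delta_n\to0$.
\end{lemma}

\begin{proof}
Subtracting \eqref{w} from \eqref{W} gives
\[
d\Delta_i=-\Delta_i(t-)\,dM_i^C-\sum_{j\ne i}L_{ij}\,dM_j^C-\{L\lambda-\cR(w_-\rho)\}_i\,dt .
\]
For $q=2,4$ and predictable $a_j$,
\begin{equation}\label{bdg}
E\sup_{s\le t}\Big|\sum_j\int_0^sa_j\,dM_j^C\Big|^q\lesssim\int_0^tE\Big(\sum_ja_j^2\Big)^{q/2}ds .
\end{equation}
This follows from the Burkholder--Davis--Gundy inequality. For $q=4$, note that the difference between the optional and predictable variations has second moment $E\int_0^t\sum_ja_j^4Y_j\lambda_j\,ds$.

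(a) Here $\rho=0$, $|(L\lambda)_i|\lesssim J|W_i(t-)|$ and $h^2\le h_n^2+J$. Also $\|W\|_4^4\lesssim1+\|\Delta\|_4^4$. By Lemma~\ref{l1} and \eqref{bdg}, $x(t)=E\|\Delta^*(t)\|_4^4$ satisfies $x(t)\lesssim\int_0^tx\,ds+h_n^2+\bar\pi_n$. Apply Gronwall's inequality.

(b) Since $\rho$ is bounded and $\cR_t$ is a contraction in $L^2$, Picard iteration with \eqref{bdg} gives a unique solution of \eqref{w}, with $\|w^*\|_{L^2}\lesssim1$. Its only possible jump is to zero, and elsewhere $|dw/dt|\lesssim|w|+|\Pi_t(w_-\rho)|$. Hence $w^*\lesssim1+\int|\Pi_t(w_-\rho)|\,dt$, which is bounded in $L^4$ by \eqref{L4}.

Let $J'$ indicate that $J=1$ or $\|R\lambda\|_\infty>c$. Let $\sigma_n$ be the first time that $\int_0^tJ'ds$ reaches $\eta_nn^{-1/2}$, or $\tau$ if there is no such time. If $\eta_n\to0$ slowly enough, $\Pr(\sigma_n<\tau)\to0$. Put $x(t)=E\|\Delta^*(t\wedge\sigma_n)\|_2^2$. By \eqref{bdg}, Lemma~\ref{l1} and $h\le h_n+J$, the martingale terms contribute at most a constant times $\int_0^tx\,ds+h_n+\bar\pi_n^{1/2}$.

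When $J'=0$, apply \eqref{dec} with $f=\lambda$. Both $R\lambda$ and $\rho$ are bounded, so the squared norm of the drift is at most a constant times
\[
\|\Delta_-\|_2^2+h_n^2\|w_-\|_2^2+\|w_-\|_4^2\,\|R\lambda-\rho\|_2+\|(R-\cR)(w_-\rho)\|_2^2 .
\]
By Lemma~\ref{l2}, the last three terms, multiplied by $1-J'$, have mean $\lesssim\epsilon_n(t)^{1/2}$.

When $J'=1$, use $\|L\lambda\|_2\le\|v\|_2\|R\lambda\|_\infty\lesssim n^{1/2}\|W_-\|_2$. This gives
\[
E\Big(\int_0^{t\wedge\sigma_n}J'\|L\lambda\|_2\,ds\Big)^2\lesssim\eta_n^2\{1+x(t)\}.
\]
The corresponding term for $\cR(w_-\rho)$ is $\lesssim\eta_n$ by the Cauchy--Schwarz inequality. Altogether,
\[
x(t)\lesssim\int_0^tx\,ds+\eta_n^2x(t)+h_n+\bar\pi_n^{1/2}+\eta_n+\int\epsilon_n^{1/2}ds .
\]
Absorb the second term on the left, and use Gronwall's inequality and \eqref{eps}.
\end{proof}

In both cases $\|W^*\|_2=O_p(1)$. Let $f$ be predictable with $f^*$ bounded in $L^2$. Then
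\begin{equation}\label{def}
n^{-1/2}\sum_i\int J|f_iW_i(t-)|\,(dN_i^C+Y_i\lambda_i\,dt)=o_p(1),
\end{equation}
because the compensator is $\lesssim n^{1/2}\|f^*\|_2\|W^*\|_2\int J\,dt$. So the times at which the default rule applies are negligible in $n^{-1/2}\int f^TL\,dN^C$ and in $n^{-1/2}\int f^TL\lambda\,dt$.

\begin{lemma}\label{l4}
Let $B$ be as in \eqref{defs}, with total variation bounded in $L^5$, and assume (C2). Assume either (AH), or that (C3) holds, $\cR_tm(t)=0$ for almost every $t$, and $\Var\{B(\tau)\mid\cH(t)\}$ is bounded. Put
\[
\zeta=\cR(w_-\cR m),\qquad\psi=\cM(0)+\int w_-\,d\cM-\int\zeta\,dM^C .
\]
Then $n^{1/2}(\hat B-n^{-1}\sum_i\psi_i)$ is $O_p(1)$ if $\delta_n=O(1)$, and $o_p(1)$ if $\delta_n\to0$. Moreover, $E\psi=EB(\tau)$ and $\psi$ is bounded in $L^2$. If $\bar\kappa_n=O(1)$, it is bounded in $L^{20/9}$.
\end{lemma}

\begin{proof}
The variables $m^*$ and $[\cM]_\tau^{1/2}$ are bounded in $L^5$, and $w^*$ in $L^4$. Hence $\int w_-d\cM$ is bounded in $L^{20/9}$. In the second case $\zeta=0$. Under (AH), $\|\zeta\|_{L^2}\lesssim1$, and $\|\zeta\|_{L^4}\lesssim\kappa_n^{1/2}$ by \eqref{L4}. Thus $\int\zeta\,dM^C$ has bounded variance, and its third absolute moment is $\lesssim\int E|\zeta|^3dt\lesssim\bar\kappa_n$. This proves the claims about $\psi$.

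By \eqref{key}, the remainder is $I_1-I_2-I_3$, where
\[
I_1=n^{-1/2}\!\int\Delta_-^Td\cM,\quad I_2=n^{-1/2}\!\int(Lm-\zeta)^TdM^C,\quad I_3=n^{-1/2}\!\int m^TL\lambda\,dt .
\]

Assume (AH). Then $I_3=o_p(1)$ by \eqref{def}. By orthogonality and Lemma~\ref{l3}(a),
\[
EI_1^2\le(E\|\Delta^*\|_4^4)^{1/2}(E[\cM]_\tau^2)^{1/2}\lesssim\delta_n .
\]
For $I_2$ it is enough to show that
\begin{equation}\label{I2}
\int\|Lm-\zeta\|_2^2\,dt=O_p(\delta_n+\delta_n^{2/3})+o_p(1).
\end{equation}
When $J=0$, apply \eqref{dec} with $f=m$. The first term has squared norm at most $(\|\Delta^*\|_4+12h_n\|W^*\|_4)^2\|Rm\|_4^2$. By Lemmas~\ref{l2} and~\ref{l3}(a), its mean over $\{J=0\}$ is $\lesssim(h_n+\bar\pi_n^{1/2})\kappa_n(t)$. The other two terms contribute $\lesssim\epsilon_n(t)$ by Lemma~\ref{l2}. For $J=1$, the moment bounds on $\zeta$ give $E(J\|\zeta\|_2^2)\lesssim\epsilon_n(t)$. Finally, $\|v\|_\infty\le n^{1/4}\|v\|_4$ gives
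\[
\int J\|Lm\|_2^2\,dt\lesssim n^{1/2}\|W^*\|_4^2\,\|m^*\|_2^2\int J\,dt=o_p(1).
\]
Together with \eqref{eps}, this proves \eqref{I2}.

In the second case, $Lm=0$ unless the default rule applies, so $I_2+I_3=o_p(1)$ by \eqref{def}. Let $a_i(t)=\Delta_i^*(t\wedge\sigma_n)^2$, an adapted increasing process starting at zero. The optional projection of $[\cM_i]_\tau-[\cM_i]_t$ is the bounded process $\Var\{B_i(\tau)\mid\cH_i(t)\}$. Therefore
\[
E\int_0^{\sigma_n}\Delta_i(t-)^2\,d[\cM_i]\le E\int([\cM_i]_\tau-[\cM_i]_t)\,da_i(t)\lesssim Ea_i(\tau).
\]
So $I_1$, stopped at $\sigma_n$, has second moment $\lesssim E\|\Delta^*(\sigma_n)\|_2^2$, and Lemma~\ref{l3}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
\emph{Step 1: an integration fact.} Call a sequence of random functions $f_n$ \emph{tame} if $\sup|f_n|=O_p(1)$ and, for each $\varepsilon>0$, $[0,\tau]$ can be split into $O_p(1)$ intervals on which $f_n$ oscillates by at most $\varepsilon$. Sums and products of tame sequences are tame. Approximation by step functions shows that
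\begin{equation}\label{tame}
\int f_n\,dF_n=o_p(1)
\end{equation}
if $f_n$ is tame, $\sup|F_n|=o_p(1)$ and $F_n$ has total variation $O_p(1)$.

A sequence that converges weakly to a continuous process is tame. So are martingales starting at zero whose predictable variations are continuous and $O_p(1)$. Indeed, if such a martingale is stopped when its variation reaches $y$, the number of its successive moves of size at least $\varepsilon$ has mean at most $y/\varepsilon^2$.

\emph{Step 2: the averages $S_k$.} Suppose that $\iota=1$. For $a=a(X)\in L^4$, put
\[
\Xi_a(t)=n^{-1/2}\sum_ia_i\{W_i(t)-1\}=-n^{-1/2}\int_0^ta^TL\,dN^C .
\]
Under (LP), $\Xi_a$ is uniformly $o_p(1)$ by \eqref{def}. Under (AH), the proof of \eqref{I2} applies with $a$ in place of $m$. By that bound and \eqref{def}, $\Xi_a$ is a martingale with predictable variation $O_p(1)$, plus a term that is uniformly $o_p(1)$. In both cases $\Xi_a$ is tame.

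It follows, for either $\iota$, that $\sup_t|S_k(\beta,t)-s_k(\beta)|=o_p(1)$ for $k=0,1,2$. This is uniform over $\mathcal B$, because $\|W^*\|_2=O_p(1)$ makes $S_k$ Lipschitz in $\beta$ with constant $O_p(1)$.

\emph{Step 3: the weighted counts.} For $k=0,1$, put
\[
\hat F_k(s)=n^{-1}\sum_i\int_0^sW_i(t-)X_i^{\otimes k}\,dN_i^*(t).
\]
Lemma~\ref{l4} applies to the components of $X^{\otimes k}N^*(\cdot\wedge s)$; in the second case its conditions follow from (LP) and \eqref{c3a}. Hence $\hat F_k(s)\to E\{X^{\otimes k}N^*(s)\}$ in probability for each $s$. The variation of $\hat F_k$ over $(s,s']$ is at most
\[
\|W^*\|_2\,\big\|(1+|X|)\{N^*(s')-N^*(s)\}\big\|_2 .
\]
By (C1), the limit of the second factor is uniformly small over short intervals. The convergence is therefore uniform, and the total variation is $O_p(1)$.

\emph{Step 4: the estimating equation.} Let $a=(X-\bar x)e^{\beta_0^TX}$, which has mean zero, and let $f_n(t)=n^{-1/2}\sum_ia_i+\iota\,\Xi_a(t-)$. Since $W_i(t-)dN_i=W_i(t-)dN_i^*$,
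\[
n^{-1/2}U(\beta_0)=n^{1/2}\int\hat g\,d(\hat F_1-\bar x\hat F_0)-\int\frac{\hat gf_n}{S_0(\beta_0,\cdot)}\,d\hat F_0 .
\]
By \eqref{tame} and Steps 2 and 3, this equals
\[
n^{1/2}\int g\,d(\hat F_1-\bar x\hat F_0)-\int gf_n\,d\mu_0+\int n^{1/2}(\hat g-g)\,db+o_p(1).
\]
With $B$ as in \eqref{B}, the first two terms together equal
\[
n^{1/2}\hat B-(1-\iota)\,n^{-1/2}\sum_ia_i\int g\,d\mu_0 .
\]
Lemma~\ref{l4} applies to this $B$. Under (LP), $\cR m=0$ follows by approximating $g$ with step functions. Since $\phi=\psi-(1-\iota)a\int g\,d\mu_0$ has mean zero, $n^{-1/2}U(\beta_0)$ is $O_p(1)$ in case (a). In case (b) it equals the expression in braces in \eqref{exp}, up to $o_p(1)$.

By Steps 2 and 3, $-n^{-1}\partial U/\partial\beta$ converges uniformly on $\mathcal B$ to
\[
\big[s_2(\beta)/s_0(\beta)-\{s_1(\beta)/s_0(\beta)\}^{\otimes2}\big]\,E\int g\,dN^* .
\]
This limit is continuous, and it is positive definite because $A$ is. With probability tending to one, $n^{-1}U$ is thus the gradient of a uniformly strongly concave function on $\mathcal B$. Part (a) follows, and Taylor's formula gives \eqref{exp}. The normal limit follows from the $L^{20/9}$ bound and Lyapunov's theorem.
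\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under (AH), integration by parts gives
\[
\int(w_--1)\,d\cM=\int\{\cM(\tau)-\cM(t)\}\,dw(t)=-\int(H-m)\,w_-\,dM^C .
\]
For almost every $t$, $E(H-m\mid\mathcal F_t)=0$, so $\cR\{w_-\cR(H-m)\}=Yw_-(H-m)$. This proves \eqref{phiA}. It also proves (b), because the last term of \eqref{phi} has second moment $\lesssim\int E|\cR m|^2dt$.

Under independent censoring $Yw_-=Y/G$, so \eqref{phiA} becomes
\[
\phi=\phi^F-\int\frac{H-E(H\mid D\ge t)}{G}\,dM^C+\int\frac{\gamma^T(e-\bar e)}{G}\,dM^C .
\]
The first two terms form $\phi^{GL}$, and the sum is $\phi^L$. The last term has variance $V(\gamma)$. It is uncorrelated with $\phi$, because $M^C$ is a $\mathcal G$-martingale and $\cR_tH(t)$ is orthogonal to $\cS_t$. This proves (a).

If \eqref{gl} fails and $\hat g=\hat G$, the martingale representation of $\hat G$ shows that the extra term in \eqref{exp} adds to $\phi$ an integral of a nonrandom function against $M^C$. That integral does not depend on the regressors, and it is uncorrelated with the last term above. The reduction is therefore still $V(\gamma)$.
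\end{proof}

\subsection*{Appendix C: Verification of the design conditions}

\begin{proof}[Proof of Proposition~\ref{p1}]
(a) Let $y(t)=E|z(t)|^4$, so that $\kappa_n\le y^{1/2}$. For fixed $h_n=h$, the inequalities of Chebyshev and Markov give $\pi_n(t)\le\min\{1,8y(t)/(nh^2)\}$. Thus $n^{1/2}\pi_n(t)$ tends to zero and is dominated by $\{8y(t)\}^{1/2}/h$. So (C2) holds for each fixed $h$, and hence for some $h_n\to0$. For the last claim, $|\Pi_t\lambda|\lesssim|z|$, and on $\Omega_n(t)$ we have $|(P\lambda)_i|\lesssim(nP_{ii})^{1/2}\lesssim|z_i|$.

(b) The assumptions give $\kappa_n\lesssim1$ and $|z|\lesssim|Ye|$. By Oliveira (2016, Theorem 1.1), for an absolute constant $c$ and all $x>0$, the least eigenvalue of $n^{-1}\sum_iz_i^{\otimes2}$ is at least $1-c\kappa_n\{(K+x)/n\}^{1/2}$ with probability at least $1-2e^{-x}$. For small $c_0$, the first requirement in $\Omega_n(t)$ therefore fails with exponentially small probability.

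By a net argument, the squared length of a sub-Gaussian vector of dimension at most $K$ is $\lesssim K+x$ with probability at least $1-e^{-x}$. The squared length of the remaining components exceeds $n^{4/5}$ with probability $O(n^{-8/5})$. A union bound over subjects gives $\bar\pi_n=O(n^{-3/5})$ when $h_n$ is a suitable multiple of $K/n+n^{-1/5}$. This $h_n$ is eventually at most $1/4$ if $c_0$ is small.

For the last claim, use $R\lambda=R\rho$ on $\Omega_n(t)$, and \eqref{loo} with $f=\rho$. The vector $z\rho$ is centred and sub-Gaussian. Hence on $\Omega_{-i}$, outside an event of probability $O(n^{-2})$,
\[
|\hat\gamma_{-i}|^2\lesssim(K+\log n)/n,\qquad(z_i^T\hat\gamma_{-i})^2\lesssim|\hat\gamma_{-i}|^2\log n\lesssim1 .
\]
A union bound over $i$ completes the proof.
\end{proof}

\subsection*{Appendix D: Bias and lower bound with many regressors}

\begin{proof}[Proof of Proposition~\ref{p2}]
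Condition on $\mathcal G$ at a time $t$ at which subject $j$ is censored. The inner integral in $T_n$ is zero for $i=j$, and it has mean $H_i(t)/G(t)$ for every other subject at risk. Compensating $N_j^C$ and using $\sum_{j\ne i}P^c_{ji}=-P^c_{ii}$ gives the formula.

For the example, let $X$ be Bernoulli$(1/2)$, $Z\sim N(0,I_{K-2})$ and $e=(1,X,XZ^T)^T$. Let $C$ and $D$ be unit exponential, and let $N^*$ be a unit Poisson process stopped at $D$. Take $X$, $Z$, $C$, $D$ and the Poisson process independent. Then
\[
E\{H(t)\mid X,Z,Y(t)=1\}=(X-\tfrac12)\,y(t),\qquad y(t)=(e^t-1)\int_t^\tau e^{-2s}ds .
\]
With probability tending to one, the leverages of the uncentred design sum to $K-1$ over $\{X_i=1\}$ and to $1$ over $\{X_i=0\}$. Then $\sum_iP^c_{ii}(X_i-\frac12)=K/2+O(1)$, and this sum is always at most $K$ in absolute value. Hence $ET_n/K\to-\frac12\int e^ty(t)\,dt<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
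Let $\xi=I(C>1)$. For a function $r$ of $(X,Z)$, put
\[
\varphi(r)=4(2X-1)\{2\xi(Q-\tfrac12)+(1-2\xi)r\}.
\]
The projection of $f$ on the regressors is $f^L=\theta Xu^TZ$, with $\theta=\alpha\{2\pi(1+\alpha^2)\}^{-1/2}$. Since $A=1/16$ and $\int dM^C/G=1-2\xi$, Corollary~\ref{cor} gives $A^{-1}\phi=\varphi(f^L)$.

The difference $\varphi(f^L)-\varphi(f)$ is uncorrelated with $\varphi(f)$. With $\sigma_0^2=E\varphi(f)^2$, a Taylor expansion of $\Phi$ gives
\[
\sigma_L^2-\sigma_0^2=16E(f-f^L)^2\lesssim\alpha^6 .
\]
Here and below, the hidden constants do not depend on $\alpha\le1$. The observed-data likelihood ratio of $\mathbb P_{n,u,\nu}$ to $\mathbb P_{n,u,0}$ is $\prod_i\{1+\nu n^{-1/2}\varphi_i(f)\}$, and the law of $\{\varphi(f),\varphi(f^L)\}$ does not depend on $n$ or $u$. We thus have local asymptotic normality along any sequence $u_n$, with central sequence $\Lambda_n=n^{-1/2}\sum_i\varphi_i(f)$. Differentiating the log ratio of the two means of $Q$ gives $n^{1/2}\beta_{n,\nu}\to\nu\sigma_0^2$. The first claim now follows from Theorem~\ref{t2}, Proposition~\ref{p1}(b) and Le Cam's third lemma (van der Vaart, 1998, Chapter 6).

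Suppose next that $\liminf k/n>0$ and that $\check\beta$ attains $\sigma^2\le\sigma_L^2$ regularly. We first repeat the standard proof of the convolution theorem. Let $(T,\Lambda)$ be any subsequential weak limit of $(n^{1/2}\check\beta,\Lambda_n)$ under $\mathbb P_{n,u_n,0}$. The third lemma gives
\[
E\exp(\mathrm isT+\nu\Lambda-\nu^2\sigma_0^2/2)=\exp(\mathrm is\nu\sigma_0^2-s^2\sigma^2/2).
\]
Both sides are entire in $\nu$. Taking $\nu=-\mathrm is$ shows that $T-\Lambda\sim N(0,\sigma^2-\sigma_0^2)$. Since $u_n$ was arbitrary, Chebyshev's inequality yields
\begin{equation}\label{near}
\limsup_n\max_u\mathbb P_{n,u,0}\Big\{\Big|n^{1/2}\check\beta-n^{-1/2}\sum_i\varphi_i(f^L)\Big|>\alpha^2\Big\}\lesssim\alpha^2 .
\end{equation}

The normalized sum in \eqref{near} is a statistic plus $4\theta u^T\Upsilon$, where
\[
\Upsilon=n^{-1/2}\sum_iX_i(1-2\xi_i)Z_i .
\]
Draw $u$ uniformly, generate the data from $\mathbb P_{n,u,0}$, and draw $u'$ from the posterior law of $u$. The pairs $(u,\text{data})$ and $(u',\text{data})$ have the same law, so
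\begin{equation}\label{contra}
\limsup_n\Pr\{2\theta\,|(u-u')^T\Upsilon|>\alpha^2\}\lesssim\alpha^2 .
\end{equation}

We bound this probability from below by Assouad's argument. The functions $\Phi^{1/2}$ and $(1-\Phi)^{1/2}$ are Lipschitz. By the Hellinger bound, changing one sign of $u$ therefore changes $\mathbb P_{n,u,0}$ by $\lesssim\alpha(n/k)^{1/2}$ in total variation. This is at most $1/2$ for small $\alpha$ and large $n$. Each coordinate of $u'$ then differs from that of $u$ with probability at least $1/4$, so $E|u-u'|^2\ge1$. Since $|u-u'|^2\le4$, we get $\Pr(|u-u'|^2\ge1/2)\ge1/7$.

The posterior does not involve the $Z_i$ of censored subjects. Condition on $u$, $u'$ and all the other data. Then $(u-u')^T\Upsilon$ is normal with variance
\[
|u-u'|^2\,n^{-1}\sum_iX_i(1-\xi_i),
\]
and the average tends to $1/4$. This variance is thus at least $1/16$ with probability at least $1/7-o(1)$. As $\alpha^2/\theta\lesssim\alpha$, the left side of \eqref{contra} is at least $(1-c\alpha)/7$ for a constant $c$. This contradicts \eqref{contra} when $\alpha$ is small.
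\end{proof}

\end{document}
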